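# Stochastic Gradient Descent Fits $n$ Labels with Randomly Initialized Deep Neural Networks of Size $\tilde O(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a deep neural network can be trained from random initialization to fit far more labels than it has parameters. The network is a fully connected tanh network with i.i.d. Gaussian initial weights. The algorithm is noisy stochastic gradient descent on one layer, with a safeguarded Polyak step size. For any $n$ separated inputs in dimension $m_x$ and any bounded labels, the algorithm fits every label to a prescribed constant accuracy in polynomially many steps. A total of $\tilde O(m_x+H+n/H)$ parameters suffices, for any depth $H$ above a polylogarithmic threshold. In particular, $\tilde O(\sqrt n)$ parameters suffice when $m_x\le\sqrt n$, whereas previous trainability theories for arbitrary labels require $\Omega(n)$. At each depth the size is optimal up to logarithmic factors, since smaller networks with polynomially bounded weights cannot represent all labelings. This answers, for the algorithm above, a question of Vardi, Yehudai and Shamir.

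## I. Introduction

The size that a neural network needs in order to fit $n$ samples has been studied from two sides. *Expressivity* asks whether fitting weights exist, and it has long been known that $O(n)$ parameters are enough [2], [3]. *Trainability* asks whether a gradient method finds such weights from a random starting point. The first trainability theorems for deep networks needed a large polynomial number of parameters [4]–[6]. Kawaguchi and Huang [1] set out to close the gap between the two sides and reduced the requirement to $\tilde O(n)$. Other nearly linear bounds were later obtained for random inputs [7], [8].

Kawaguchi and Huang also showed that $n$ parameters are necessary if one architecture must reach every accuracy. At a fixed accuracy, which is all that classification needs, their lower bound is weaker. For depth $H$ and polynomially bounded weights, [1, Theorem 2] excludes only sizes below about $n/(H\log n)$.

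Expressivity has since filled this range. Park et al. [9] memorized separated data with $\tilde O(n^{2/3})$ parameters. Vardi, Yehudai and Shamir [10] reached the optimal $\tilde O(n/H)$ for $H\le\sqrt n$, and Yang and Yang [11] refined the trade-off between width and depth. These works write the dataset into the digits of hand-made weights and read it with a hand-made circuit, following the bit extraction technique of [12]. The gap has therefore reopened, as Table I shows. Vardi et al. asked whether algorithms such as gradient descent or SGD can memorize $n$ samples with significantly fewer than $n$ parameters.

**Table I.** Number of parameters sufficient to fit $n$ arbitrary labels at a fixed accuracy. The dependence on the input dimension is omitted.

| Reference | # Parameters | Inputs | Trainability |
|---|---|---|---|
| [3] | $O(n)$ | distinct | No (expressivity only) |
| [9] | $\tilde O(n^{2/3})$ | separated | No (expressivity only) |
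| [10], [11] | $\tilde O(n/H)$, $H\le\sqrt n$ | separated | No (expressivity only) |
| [4]–[6] | $\mathrm{poly}(n)$ | separated | Yes |
| [1] | $\tilde O(n)$ | separated | Yes |
| [7], [8] | $\tilde O(n)$ | random | Yes |
| this paper | $\tilde O(n/H+H)$ | separated | Yes |

To our knowledge, no previous result trains a randomly initialized network with $o(n)$ parameters to fit arbitrary labels. The usual proofs need a feature matrix or Jacobian of rank $n$, which is impossible at this size. Results for polylogarithmic width [13] need a margin that arbitrary labels do not have. In experiments with common optimizers, the number of samples that can be fitted appears to grow linearly with the number of parameters [14].

In this paper, we show that trainability reaches the limit of expressivity. The reason is that a random deep network in the chaotic phase [15], [16] already reads the low-order digits of its early weights. When one layer is saturated, different samples read different digits, because their gradient norms spread over $\tilde\Omega(H)$ orders of magnitude. A capped Polyak step size acts only on the samples whose gradient norm matches the current cap. As the cap decreases, the algorithm fits the samples from the least sensitive to the most sensitive, and later steps are too short to undo earlier ones.

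This coarse-to-fine principle is the one behind the infinite VC dimension of $x\mapsto\sin(\theta x)$ [17]. The difficulty here is that every step changes the sensitivities of the remaining samples chaotically. The weights are also too few to supply each sample with independent randomness. Our main tool, Lemma 5, shows that the remaining samples are nevertheless distributed almost as if no gradient step had been taken.

## II. Preliminaries

We use the feedforward model of [1] with $\sigma=\tanh$, a scalar output and zero biases. For $x^{(0)}=x\in\mathbb R^{m_x}$,

$$x^{(l)}=\frac{1}{\sqrt{m_l}}\sigma\big(W^{(l)}x^{(l-1)}\big)\quad(1\le l\le H),\qquad f(x,\theta)=W^{(H+1)}x^{(H)}.\tag{1}$$

The vector $\theta\in\mathbb R^d$ lists all the weights, whether trained or not. The loss of sample $i$ is $\ell_i=\frac12(f(x_i,\theta)-y_i)^2$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

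**Assumption 1** (Separated data). The dataset satisfies $\|x_i\|=1$, $y_i\in[-1,1]$, and $\|x_i\pm x_j\|\ge\gamma$ for $i\ne j$.

**Assumption 2** (Gaussian initialization). All entries of $\theta^0$ are independent $\mathcal N(0,c_w)$ variables, for a fixed constant $c_w>1$.

Points of the unit ball at mutual distance at least $\gamma$ satisfy Assumption 1, with a constant multiple of $\gamma$, after the map $x\mapsto(x,1)/\|(x,1)\|$. Some restriction on the inputs is necessary for sublinear size [18]. Our bounds depend only logarithmically on $\gamma$. The condition $c_w>1$ describes the whole chaotic phase of (1).

As in the proof of [1], a single weight matrix $W$ is trained. Each epoch visits every sample once, in a fixed or independently shuffled order. If step $t$ visits sample $i$, then

$$W^{t+1}=W^t-\alpha_t\nabla\ell_i(W^t)+\tau_t\Xi^t,\tag{2}$$

$$\alpha_t=\zeta_t\min\left\{\eta_t,\ \frac{R_t}{\|\nabla\ell_i(W^t)\|},\ \frac{2\ell_i(W^t)}{\|\nabla\ell_i(W^t)\|^2}\right\}.\tag{3}$$

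We reset $\alpha_t$ to zero if the gradient vanishes or if $\ell_i(W^t-\alpha_t\nabla\ell_i(W^t))>\ell_i(W^t)$. Here $\Xi^t$ has standard Gaussian entries, $\zeta_t$ is uniform on $[0,1]$, and all these variables are independent.

The three terms in (3) are a learning rate, gradient clipping [19] and the stochastic Polyak step size [20], [21]. Random scaling of the step is used, for example, in [22]. One step costs two forward passes and one backward pass.

## III. Main Trainability Results

This section defines trainability at a fixed accuracy and then states matching upper and lower bounds.

### A. Problem formalization

We adapt the probable trainability of [1]. Let $\gamma,\epsilon,\delta\in(0,1/2]$.

**Definition 1.** We set $\mathcal P^{\gamma,\epsilon}_{n,H,\delta}(d,T,B)=\mathrm{true}$ if there exist an architecture (1) with $H$ hidden layers and at most $d$ parameters, a layer to be trained, and a schedule $(\eta_t,R_t,\tau_t)_{t<T}$ with the following property. For every dataset of size $n$ satisfying Assumption 1, with probability at least $1-\delta$,

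$$\max_{i\le n}|f(x_i,\theta^T)-y_i|\le\epsilon\qquad\text{and}\qquad\|\theta^T\|\le B.$$

The architecture and the schedule are chosen before the dataset, and the initial weights are random. All information about the data must therefore enter through training. The conclusion puts the training loss within $\epsilon^2/2$ of its global minimum. In contrast to [1], the architecture may depend on $\epsilon$. Without this change, $d<n$ is impossible [1, Corollary 1].

### B. Analysis

Let $N$ be the smallest power of two above $(2nH/(\gamma\epsilon\delta))^{C_0}$, where $C_0$ is a large constant depending only on $c_w$. Let $\Lambda=\log N$.

**Theorem 1.** *There is a constant $\mathfrak c$, depending only on $c_w$, such that the following holds. If $H\ge\Lambda^3$, then $\mathcal P^{\gamma,\epsilon}_{n,H,\delta}(d,T,B)=\mathrm{true}$ for some*

$$d\le\Big(m_x+H+\frac nH\Big)\Big(\frac\Lambda\epsilon\Big)^{\mathfrak c},\qquad T\le nH\Big(\frac\Lambda\epsilon\Big)^{\mathfrak c},\qquad B\le N^{6}\sqrt d.$$

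**Remark 1.** The trained layer has at most $(1+n/H)(\Lambda/\epsilon)^{\mathfrak c}$ weights. At depth $H=n$ and fixed $\epsilon$, training polylogarithmically many weights therefore fits all $n$ labels.

**Remark 2.** The theorem is asymptotic, and we have not tried to make $\mathfrak c$ small. It concerns exact real arithmetic. High precision is unavoidable, since $d$ weights that encode $2^n$ labelings need $n/d$ bits each on average; see [10].

The next theorem shows that no term in the bound on $d$ can be improved, except by logarithmic factors. It is a version for binary labels of the volume bound in [1], and we include it for completeness.

**Theorem 2.** *Suppose that some dataset of size $n$ satisfies Assumption 1, and let $B\ge2$. Then $\mathcal P^{\gamma,\epsilon}_{n,H,\delta}(d,T,B)=\mathrm{false}$ for every $T$ whenever*

$$d<\max\Big\{m_x,\ H,\ \frac{n}{5H\log_2B}\Big\}.$$

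**Corollary 1.** *Fix $\epsilon$ and $\delta$. Let $\gamma\ge1/\mathrm{poly}(n)$ and $m_x\le\sqrt n$ be such that Assumption 1 can be satisfied. The least number of parameters that gives trainability with polynomial $T$ and $B$ is $\tilde\Theta(\sqrt n)$.*

For the upper bound in Corollary 1, take $H=\lceil\sqrt n\rceil$ in Theorem 1. For the lower bound, multiply the last two bounds in Theorem 2.

## IV. Proofs of Trainability

The letters $c,C$ denote positive constants that depend only on $c_w$ and may change between occurrences. The constant $C_0$ is chosen last, so $N$ is as large as we need. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda^2}$. An intersection of $N^C$ such events again holds w.o.p.

### A. Proof of Theorem 1

#### 1) The network and the schedule

With the constant $C_1\ge2$ given by Lemma 3 below, set

$$m=\lceil\Lambda^{16}\rceil,\qquad M=m^{C_1},\qquad \bar m=\lceil M^{24}/\epsilon^8\rceil,\qquad D=\bar m+\lceil n\Lambda^3/H\rceil,\qquad K=\lceil\Lambda^2\rceil.$$

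The hidden layers are, in order:

- $K$ layers of width $\bar m$;
- one layer of width $D$, whose matrix $W\in\mathbb R^{D\times\bar m}$ is trained;
- one layer of width $1$, with weight vector $a\in\mathbb R^D$;
- $L=H-K-2\ge H/2$ layers of width $m$, with matrices $A_1,\dots,A_L$.

Let $b$ be the vector of output weights and let $\tilde x_i=x_i^{(K)}$. Then $f(x_i,\theta)=F(v(W\tilde x_i))$, where

$$v(z)=\frac{\langle a,\sigma(z)\rangle}{\sqrt D},\qquad h_0(v)=\sigma(v),\qquad h_l(v)=\frac{\sigma(A_lh_{l-1}(v))}{\sqrt m},\qquad F(v)=\langle b,h_L(v)\rangle.$$

A *stage* consists of $E=\lceil M^8/\epsilon^3\rceil$ epochs. Let $\beta=DH/\Lambda^3\ge n$. In stage $s=0,1,\dots$ we use

$$\tau_t=2^{-s}\frac{\beta}{\sqrt{nE}},\qquad R_t=N^3\tau_t,\qquad \eta_t=N^{65}R_t^2.$$

The noise of the first stage thus raises the entries of $W$ to order $\beta$, which saturates the trained layer.

A *round* consists of $7\log_2N$ stages. We run $H$ rounds, so $T=7nEH\log_2N$. Round $j\ge0$ begins at step $t_j$, and we write $R_{(j)}=R_{t_j}=N^{-7j}R_0$.

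These choices give the stated bounds on $d$ and $T$. For large $C_0$, each of $T$, $D\bar m$, $M^3/\epsilon$, $\beta$, $1/\gamma$ and $1/\delta$ is at most $N^{1/4}$. In particular, $1\le R_0\le N^4$.

We first study the random layers (Lemmas 1–4). We then define an auxiliary process in which few samples interact at any time (Lemmas 5 and 6). Finally, we show that the algorithm can be coupled to this process (Lemma 7) and that the process fits every label (Lemma 8).

#### 2) Random layers

The first two lemmas are finite-width forms of the mean-field calculations in [15], [16]. Consider at most $N$ independent random layers of width $w\in\{m,\bar m\}$, and let $\kappa=\Lambda/\sqrt w\le\Lambda^{-7}$. A point and a tangent vector propagate by

$$h_{l+1}=\frac{\sigma(A_{l+1}h_l)}{\sqrt w},\qquad \xi_{l+1}=\frac{\sigma'(A_{l+1}h_l)\odot A_{l+1}\xi_l}{\sqrt w}.$$

Let $\xi_l^\perp$ be the component of $\xi_l$ orthogonal to $h_l$.

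Let $Z$ be standard Gaussian and $V(s)=\mathbb E\,\sigma^2(\sqrt{c_ws}\,Z)$. The function $V$ is increasing. The ratio $V(s)/s$ has negative derivative and decreases from $c_w>1$ to $0$. Hence $V$ has a unique positive fixed point $q<1$, and $V'(q)<1$. Define $\rho>0$ by $\rho^2=c_w\mathbb E\,\sigma'(\sqrt{c_wq}\,Z)^2$. The Gaussian Poincaré inequality is strict for nonlinear functions, so $q<q\rho^2$ and $\rho>1$. We call $h$ *settled* if $\|h\|^2=q+O(\kappa)$.

**Lemma 1.** *Fix $\xi_0$ and $h_0$ with $N^{-4}\le\|h_0\|\le1$. W.o.p., the following hold for all $l$.*

*(a) The vector $h_l$ is settled if $l\ge C\Lambda$ or if $h_0$ is settled.*

*(b) $c\|\xi_l\|\le\|\xi_{l+1}\|\le C\|\xi_l\|$.*

*(c) If $h_l$ is settled, then*

$$\|\xi_{l+1}\|\le(\rho+C\kappa)\|\xi_l\|,\qquad \|\xi_{l+1}^\perp\|\ge\max\big\{(\rho-C\kappa)\|\xi_l^\perp\|,\ c\|\xi_l\|\big\}.$$

*Proof.* Condition on the first $l$ layers. The quantities $\|h_{l+1}\|^2$, $\|\xi_{l+1}\|^2$ and $\langle h_{l+1},\xi_{l+1}\rangle$ are averages of $w$ i.i.d. sub-exponential variables. Their scales are $\|h_l\|^2$, $\|\xi_l\|^2$ and $\|h_l\|\|\xi_l\|$, respectively. By Bernstein's inequality, w.o.p. each differs from its mean by at most $\kappa$ times its scale.

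We have $V(s)\ge(1+c)s$ for $s\le q/2$, and $|V(s)-q|\le(1-c)|s-q|$ on $[q/2,1]$. This gives (a), with an error $O(\kappa)$ that is uniform in $l$.

Let $g,g'$ be centered and jointly Gaussian with $\mathbb Eg^2\le c_w$. By Cauchy–Schwarz, the event $|g|\le C$ carries at least half of $\mathbb Eg'^2$. On this event $\sigma'(g)\ge c$. Together with $\sigma'\le1$, this gives (b).

For (c), let $\alpha=\langle\xi_l,h_l\rangle/\|h_l\|$. Corresponding coordinates of $A_{l+1}h_l$ and $A_{l+1}\xi_l$ have the form $\sqrt{c_w}\|h_l\|Z$ and $\sqrt{c_w}(\alpha Z+\|\xi_l^\perp\|Z')$, where $Z'$ is an independent copy of $Z$. Up to errors $O(\kappa\|\xi_l\|^2)$, we obtain

$$\|\xi_{l+1}\|^2=\chi_0\alpha^2+\rho^2\|\xi_l^\perp\|^2,\qquad \|\xi_{l+1}^\perp\|^2=\chi_1\alpha^2+\rho^2\|\xi_l^\perp\|^2.$$

Here $\chi_0=c_w\mathbb E[Z^2\sigma'^2]$ and $\chi_1=\chi_0-c_w(\mathbb E[Z\sigma'\sigma])^2/q$, with $\sigma$ and $\sigma'$ evaluated at $\sqrt{c_wq}\,Z$. Since $\sigma'^2$ decreases in $|Z|$, we have $\chi_0\le\rho^2$. Since $Z\sigma'$ is not proportional to $\sigma$, Cauchy–Schwarz gives $\chi_1>0$. Both claims follow. ∎

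**Lemma 2.** *Pass two fixed vectors $h_0,\bar h_0$ of norm at most one through the same layers. W.o.p., the following hold.*

*(a) $\|h_{l+1}-\bar h_{l+1}\|\ge c\|h_l-\bar h_l\|$ for all $l$.*

*(b) If $h_0,\bar h_0$ are settled and $\Delta=\min_\pm\|h_0\pm\bar h_0\|\ge N^{-C}$, then $|\langle h_l,\bar h_l\rangle|\le C\kappa$ for all $l\ge\log_\rho(1/\Delta)+C\log w$.*

*Proof.* Part (a) is proved like Lemma 1(b), using the event that both pre-activations lie in $[-C,C]$.

For (b), since $\sigma$ is odd, we may assume $\Delta=\|\bar h_0-h_0\|$. Let $e_l=\bar h_l-h_l$ and suppose $\|e_l\|\le\Lambda^{-3}$. By Taylor's formula, $e_{l+1}$ differs from the image of the tangent vector $e_l$ by at most

$$\|A_{l+1}e_l\|_\infty\|A_{l+1}e_l\|/\sqrt w\le C\Lambda\|e_l\|^2\le C\Lambda^{-2}\|e_l\|\quad\text{w.o.p.}$$

By Lemma 1(c), after one layer we have $\|e_l^\perp\|\ge c\|e_l\|$. From then on, $\|e_l^\perp\|$ grows by a factor of at least $\rho-C\Lambda^{-2}$ per layer, while $\|e_l\|$ grows by at most $C$. So both $\|h_l\pm\bar h_l\|$ exceed $\Lambda^{-3}$ after at most $\log_\rho(1/\Delta)+C$ layers. At that point the cosine $u_l$ of the angle between the two vectors satisfies $1-|u_l|\ge c\Lambda^{-6}$.

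Bernstein's inequality and the Hermite expansion of $\sigma$ give $u_{l+1}=\sum_{j\text{ odd}}p_ju_l^j+O(\kappa)$, where $p_j\ge0$, $\sum_jp_j=1$ and $p_1<1$. Therefore

$$|u_{l+1}|\le|u_l|-(1-p_1)|u_l|(1-u_l^2)+C\kappa.$$

As $\kappa\le\Lambda^{-7}$, the quantity $1-|u_l|$ grows geometrically until $|u_l|\le1/2$. Afterwards $|u_{l+1}|\le(1-c)|u_l|+C\kappa$. After $O(\log w)$ layers in total, $|u_l|$ is at most $C\kappa$ and stays so. ∎

Apply these lemmas to the first $K$ layers. After $C\Lambda$ layers, all inputs are settled and are $N^{-C}$-separated up to sign. Hence, w.o.p.,

$$c\le\|\tilde x_i\|\le1,\qquad |\langle\tilde x_i,\tilde x_{i'}\rangle|\le C\Lambda/\sqrt{\bar m}\quad(i\ne i').\tag{4}$$

From now on we fix the first $K$ layers so that (4) holds. Then the Gram matrix of any $15K$ or fewer of the $\tilde x_i$ lies between $cI$ and $2I$.

#### 3) The upper layers as a function of one variable

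Define

$$\lambda(v)=\|h_L'(v)\|,\qquad F_v(u)=F\big(v+u/\lambda(v)\big),\qquad Y=N^{25}.$$

The next lemma says that, measured in units of $1/\lambda(v)$, the function $F$ is smooth and oscillates over a long interval.

**Lemma 3.** *There is a constant $C_1$ such that, for any fixed $v$ with $N^{-3}\le|v|\le\Lambda$, the following hold with probability at least $1-CN^{-3}$.*

*(i) $e^{cH}\le\lambda(v)\le e^{CH}$ and $\sup|F|\le M-1$.*

*(ii) For $|u|\le Y$, we have $c\le\lambda(v+u/\lambda(v))/\lambda(v)\le C$ and $|F_v'(u)|,|F_v''(u)|\le M$.*

*(iii) On every subinterval of $[-Y,Y]$ of length $M$, the function $F_v$ takes all values in $[-1,1]$.*

*(iv) $|F_v'(0)|\ge N^{-3}$ and $\int_{-Y}^Y|F_v'(u)|^{-1/2}du\le N^{28}$.*

*Proof.* W.o.p., $\|b\|\le C\sqrt m$ and $\|A_l\|_{\rm op}\le C\sqrt m$ for all $l$.

*Step 1: the orbit of $v$.* Let $\xi_l=h_l'(v)$ and $\lambda_l=\|\xi_l\|$, so that $N^{-2}\le\lambda_0\le1$. By Lemma 1, there is $l_0=O(\Lambda)$ such that $N^{-C}\le\lambda_l\le N^C$ for $l\le l_0$. For $l\ge l_0$, the vector $h_l$ is settled, $\|\xi_l^\perp\|\ge c\lambda_l$, and $\|\xi_l^\perp\|$ grows by at least $\rho-C\kappa$ per layer. Since $L\ge H/2\ge\Lambda^3/2$, this proves (i). It also gives $\lambda_l\le N^C\lambda_{l'}$ for all $l\le l'$.

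Let $B_{l,l'}$ be the Jacobian of $h_{l'}$ with respect to $h_l$ along this orbit. We claim that, with probability at least $1-CN^{-3}$,

$$\|B_{l,l'}\|_{\rm op}\le N^C\lambda_{l'}/\lambda_l\qquad\text{for all }l\le l'.\tag{5}$$

For $l_0\le l<l'$, write $B_{l,l'}=B'A_{l+1}$, where $B'$ depends on $A_{l+1}$ only through $A_{l+1}h_l$. Given the first $l$ layers, $A_{l+1}\xi_l^\perp$ is an isotropic Gaussian vector independent of $(B',A_{l+1}h_l)$. Project $A_{l+1}\xi_l$ on the top right singular vector of $B'$. Gaussian anti-concentration gives

$$\lambda_{l'}=\|B'A_{l+1}\xi_l\|\ge N^{-4}\|B'\|_{\rm op}\|\xi_l^\perp\|,$$

except with probability $N^{-4}$. A union bound proves (5) for $l\ge l_0$. The first $l_0$ layers have Jacobians of norm at most $C$, so they cost only another factor $N^C$.

*Step 2: a neighborhood of $v$.* Fix $L'\le L$. For complex $s$, let $e_l=h_l(v+s)-h_l(v)$. Then $e_0=s\xi_0+O(|s|^2)$ for $|s|\le1$. While $\|e_l\|\le c/\sqrt m$, the next pre-activations have imaginary parts at most one, and

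$$e_{l+1}=B_{l,l+1}e_l+O(\sqrt m\,\|e_l\|^2).$$

Let $|s|\le N^{-C_2}/\lambda_{L'}$, where $C_2$ is a large constant independent of $L'$. Suppose that $l'\le L'$ and that $\|e_l\|\le2\lambda_l|s|$ for all $l<l'$. Summing the propagated errors by (5) gives

$$\|e_{l'}-s\xi_{l'}\|\le N^C\lambda_{l'}\lambda_{L'}|s|^2\le\lambda_{l'}|s|.$$

By induction, the curve $\Gamma(s)=h_{L'}(v+s/\lambda_{L'})$ is holomorphic for $|s|\le N^{-C_2}$ and satisfies $\|\Gamma(s)-\Gamma(0)\|\le2|s|$ there.

Let $C_3=2C_2+2$ and $S=[-N^{-C_3},N^{-C_3}]$. By Cauchy's estimates, $\|\Gamma''\|,\|\Gamma'''\|\le N^{C_3-1}$ on $S$. Thus $\Gamma'$ stays within $1/N$ of a unit vector on $S$. Now choose

$$L'=L-p,\qquad p=\lceil\log_\rho N^{C_3+26}\rceil=O(\Lambda).$$

Then $\Gamma(s)$ is settled for $s\in S$. The events used in this step involve only the first $L'$ layers, on which we now condition.

*Step 3: the last $p$ layers.* Regard $h_{L'+j}$ as a function of $s\in S$. At any fixed $s$, Lemma 1(c) shows that w.o.p., for all $j\le p$,

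$$c\rho^j\le\|\partial_sh_{L'+j}\|\le C\rho^j.$$

Differentiate the layer map twice and apply Lemma 1(c) to the tangent vector $\partial_s^2h_{L'+j}$. This gives

$$\|\partial_s^2h_{L'+j+1}\|\le(\rho+C\kappa)\|\partial_s^2h_{L'+j}\|+C\sqrt m\,\rho^{2j}.$$

Hence $\|\partial_s^2h_L\|\le C\rho^pN^{C_3}+C\sqrt m\rho^{2p}\le C\sqrt m\rho^{2p}$.

The operator norm bounds alone show that the first three derivatives of $h_L$ are at most $N^C$ on $S$. A union bound over a grid of polynomial size therefore extends the estimates on $\partial_sh_L$ and $\partial_s^2h_L$ to all of $S$. The variable in the statement is $u=s\lambda_L/\lambda_{L'}$, and $\lambda_L/\lambda_{L'}$ is of order $\rho^p$. So $|u|\le Y$ implies $s\in S$, and in this range

$$c\le\|\partial_uh_L\|\le C,\qquad\|\partial_u^2h_L\|\le C\sqrt m.$$

This proves (ii).

*Step 4: the output layer.* Take a grid in $[-Y,Y]$ with spacing $m^{C_1-1}$. The images of distinct grid points under $\Gamma$ are at least $cm^{C_1-1}\rho^{-p}$ apart, up to sign. For large $C_1$, Lemma 2(b) shows that w.o.p. their images in layer $L$ have inner products $O(\kappa)$.

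Given the hidden layers, the values of $F_v$ at $K$ consecutive grid points thus form a centered Gaussian vector with covariance between $cI$ and $CI$. Write it as $X+X'$, where $X\sim\mathcal N(0,cI)$ and $X'$ is independent of $X$. W.o.p. $\|X'\|^2\le CK$, so at least half of the coordinates of $X'$ are bounded by a constant. Given $X'$, each corresponding coordinate of $X+X'$ independently exceeds $1$ with probability at least $c$, and likewise falls below $-1$. So w.o.p. both events occur in every block of $K$ consecutive grid points. The intermediate value theorem gives (iii).

Finally, given the hidden layers, $F_v'(u)=\langle b,\partial_uh_L\rangle$ is Gaussian with variance at least $c$. Therefore $\mathbb P(|F_v'(0)|<N^{-3})\le CN^{-3}$ and $\mathbb E|F_v'(u)|^{-1/2}\le C$. Markov's inequality completes the proof of (iv). ∎

#### 4) Sensitivities under noise alone

For $z\in\mathbb R^D$, define the *sensitivity* and the set of *relevant neurons* by

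$$G(z)=\lambda(v(z))\,\|\nabla v(z)\|,\qquad I(z)=\big\{k:\ |\partial_kv(z)|\ge e^{-\Lambda^{3/2}}\|\nabla v(z)\|\big\}.$$

Here $\partial_kv(z)=a_k\sigma'(z_k)/\sqrt D$, and $e^{-2|s|}\le\sigma'(s)\le4e^{-2|s|}$.

We call $z$ *regular* if $v(z)$ satisfies (i)–(iv), $e^{cH}\le G(z)\le e^{CH}$ for suitable fixed constants, and $N^{-4}\le|a_k|\le\Lambda$ for all $k$. We call $z$ *sparse* if $|I(z)|\le\Lambda^3$.

Suppose that $z$ is regular and $\|z'-z\|\le N^{24}/G(z)$. Since $|(\log\sigma')'|\le2$, and by (ii),

$$\|\nabla v(z')-\nabla v(z)\|\le e^{-cH}\|\nabla v(z)\|,\qquad \lambda(v(z))|v(z')-v(z)|\le2N^{24},\qquad G(z')\le CG(z).\tag{6}$$

Let $\hat W^t=W^0+\sum_{s<t}\tau_s\Xi^s$ be the process without gradient steps, and let $\hat z_i^t=\hat W^t\tilde x_i$. The entries of $\hat W^t$ are i.i.d. centered Gaussians. Their variance lies in $[1,C\beta^2]$, and it is at least $\beta^2$ for $t\ge t_1$.

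**Lemma 4.** *(a) For each $i$ and $t$, with probability at least $1-CN^{-3}$, the point $\hat z_i^t$ is regular and, if $t\ge t_1$, sparse.*

*(b) Fix $t\ge t_1$, a neuron $k$, a number $\alpha>0$ and a set $J$ of $K$ samples. Then*

$$\mathbb P\Big(\alpha\le\lambda(v(\hat z_i^t))\,\sigma'(\hat z^t_{ik})\le\alpha e^{2\Lambda^{3/2}}\ \text{ for all }i\in J\Big)\le\big(C\Lambda^{3/2}/n\big)^K.$$

*Proof.* (a) Write $z=\hat z_i^t$. W.o.p. $\|\sigma(z)\|^2\ge cD$. Given such a $z$, the variable $v(z)$ is Gaussian with variance of order one and is independent of $(A_1,\dots,A_L,b)$. So the conclusions of Lemma 3 and the bounds on $a$ hold with probability at least $1-CN^{-3}$.

The coordinates of $z$ are independent, and $\mathbb P(|z_k|\le H/\Lambda)\ge c\Lambda^2/D$. Hence w.o.p. some coordinate satisfies $|z_k|\le H/\Lambda$. It follows that $N^{-5}e^{-2H/\Lambda}\le\|\nabla v(z)\|\le\Lambda$, which gives the bounds on $G(z)$.

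The same lower bound forces $|z_k|\le2H/\Lambda$ for every $k\in I(z)$. For $t\ge t_1$, the number of such coordinates is binomial with mean at most $C\Lambda^2$. It is therefore at most $\Lambda^3$ w.o.p.

(b) Let $\phi_{k'}=(\sigma(\hat z^t_{ik'}))_{i\in J}$, and set

$$\Sigma=\frac1D\sum_{k'}\phi_{k'}\phi_{k'}^\top,\qquad \Sigma_0=\Sigma-\frac1D\phi_k\phi_k^\top,\qquad \Sigma_1=\Sigma_0+\frac KDI.$$

Then $\Sigma_0\preceq\Sigma\preceq\Sigma_1$. The diagonal entries of $\mathbb E\phi_{k'}\phi_{k'}^\top$ are at least $c$. By (4) and the Hermite expansion, the other entries are $O(\Lambda/\sqrt{\bar m})$. Hoeffding's inequality gives $\Sigma_0\succeq cI$, except with probability $2K^2e^{-cD/K^2}\le N^{-K}$.

Given $\hat W^t$, the vector $(v(\hat z_i^t))_{i\in J}$ has law $\mathcal N(0,c_w\Sigma)$. When $\Sigma_0\succeq cI$, its density is at most

$$(\det\Sigma_1/\det\Sigma)^{1/2}\le(1+CK/D)^{K/2}\le2$$

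times the density of $\mathcal N(0,c_w\Sigma_1)$. The latter law does not depend on row $k$ of $\hat W^t$. At the cost of a factor two, we may thus treat the values $\lambda(v(\hat z_i^t))$ as independent of that row.

Given these values, the event confines each $\hat z^t_{ik}$ to a set of measure at most $C\Lambda^{3/2}$. By (4), the joint density of $(\hat z^t_{ik})_{i\in J}$ is at most $(C/\beta)^K$. The claim follows from $\beta\ge n$. ∎

#### 5) An auxiliary process

We now define a second process. In Lemmas 5–8, $W^t$ denotes this process and $z_i^t=W^t\tilde x_i$.

Sample $i$ *enters* at the first $j$ for which

$$G(z_i^{t_j})\,R_{(j)}\le N^{23}.$$

It is *waiting* in all rounds up to and including round $j$, *active* in rounds $j+1,\dots,j+13$, and *retired* afterwards. At entry we record $z_i^*=z_i^{t_j}$, $v_i^*=v(z_i^*)$ and $I_i=I(z_i^*)$, and we define

$$\psi_i=\lambda(v_i^*)\,\big(\nabla v(z_i^*)\odot\mathbf 1_{I_i}\big)\,\tilde x_i^\top,\qquad G_i=\|\psi_i\|,$$

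$$u_i(W)=\langle\psi_i,W-W^{t_j}\rangle,\qquad f_i(W)=F_{v_i^*}(u_i(W)).$$

The process starts at $W^0$ and adds the noise $\tau_t\Xi^t$ at every step. If the visited sample is active, it also takes the step (2)–(3), including the acceptance test, with $f_i$ in place of $f(x_i,\cdot)$. Otherwise it takes no gradient step. We call the gradient part of a step its *drift*. A drift caused by sample $i$ is a multiple of $\psi_i$ of norm at most $R_t$.

Let $\mathcal L_j$ be the event that, for every $j'<j$ and every neuron $k$, fewer than $K$ samples enter at $j'$ with $k\in I_i$. For a set $J$ of samples, let $\mathcal E_j(J)$ be the event that $\mathcal L_j$ holds and all samples of $J$ are waiting in round $j$. For $j\ge1$ this event is determined at time $t_{j-1}$, and $\mathcal E_j(J)\subset\mathcal E_{j-1}(J)$. Write $\vartheta=(a,A_1,\dots,A_L,b)$ and $z_J^t=(z_i^t)_{i\in J}$.

The drifts depend on $\vartheta$, and they are large enough to change the outputs of waiting samples completely. The next lemma shows that they nevertheless cannot steer those samples into an unlikely set.

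**Lemma 5.** *Let $|J|\le K$ and $t_j\le t\le t_{j+1}$. For every measurable $\varphi$ with values in $[0,1]$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E_j(J)}\,\varphi(\vartheta,z_J^t)\big]\le3\,\mathbb E\,\varphi(\vartheta,\hat z_J^t)+e^{-N}.$$

*Proof.* We prove the stronger bound $e^{j/N}\big(\mathbb E\varphi(\vartheta,\hat z_J^t)+je^{-2N}\big)$ by induction on $j$. It holds for $j=0$ because round $0$ has no drift.

Let $j\ge1$, $\Xi=\Xi^{t_{j-1}}$ and $\tau=\tau_{t_{j-1}}$. Let $\mathcal A$ be the set of samples active in round $j-1$ or round $j$. These samples entered at one of $j-14,\dots,j-1$. Hence $\mathcal A$ and all data recorded for its members are determined before $\Xi$ is drawn. Let $\mathcal G$ be the $\sigma$-field generated by:

- $\vartheta$ and the history before $\Xi$ is drawn;
- all multipliers $\zeta_s$ and all noise matrices after $\Xi$;
- the products $\langle\Xi_k,\tilde x_i\rangle$ for $i\in\mathcal A$ and $k\in I_i$, where $\Xi_k$ is row $k$ of $\Xi$.

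For $i\in\mathcal A$, the number $\langle\psi_i,\Xi\rangle$ is $\mathcal G$-measurable. The drift caused by sample $i$ depends on the current matrix only through $u_i$. By induction over the steps, every drift in rounds $j-1$ and $j$ is therefore $\mathcal G$-measurable. Consequently $W^t-\tau\Xi$ is $\mathcal G$-measurable.

On $\mathcal E_j(J)$, the set $J$ is disjoint from $\mathcal A$, and at most $14K$ products are revealed in each row of $\Xi$. Given $\mathcal G$, the rows remain independent and Gaussian. The conditional covariance of $(\langle\Xi_k,\tilde x_i\rangle)_{i\in J}$ is a Schur complement of the Gram matrix of at most $15K$ vectors $\tilde x_i$, so it is at least $cI$. Thus, given $\mathcal G$, the vector $z_J^t$ is Gaussian with covariance at least $c\tau^2I$.

Let $U$ be the sum of the drifts over the steps $t_j\le s<t$. It is $\mathcal G$-measurable, and $\|U\|\le NR_{(j)}=N^{-3}\tau$. Removing it gives

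$$\bar z_i=z_i^t-U\tilde x_i=z_i^{t_j}+\sum_{t_j\le s<t}\tau_s\Xi^s\tilde x_i.$$

Given $\mathcal G$, the vectors $z_J^t$ and $\bar z_J$ are Gaussian with the same covariance, and their means are at Mahalanobis distance $\mu\le CN^{-3}$. Under the first law, the log-likelihood ratio is $\mathcal N(\mu^2/2,\mu^2)$. It exceeds $1/N$ with probability at most $e^{-2N}$. (This is the usual estimate for the Gaussian mechanism in differential privacy [23].) Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E_j(J)}\varphi(\vartheta,z_J^t)\big]\le e^{1/N}\,\mathbb E\big[\mathbf 1_{\mathcal E_{j-1}(J)}\varphi(\vartheta,\bar z_J)\big]+e^{-2N}.$$

The noise in the formula for $\bar z_i$ is independent of the history up to time $t_j$. Averaging over it turns $\varphi(\vartheta,\bar z_J)$ into a function $\bar\varphi(\vartheta,z_J^{t_j})$ with $\mathbb E\bar\varphi(\vartheta,\hat z_J^{t_j})=\mathbb E\varphi(\vartheta,\hat z_J^t)$. The induction hypothesis for round $j-1$, applied to $\bar\varphi$ at time $t_j$, completes the proof. ∎

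**Lemma 6.** *With probability at least $1-C/N$, the following hold.*

*(a) $\|\Xi^t\|\le N$ for all $t$.*

*(b) If sample $i$ is waiting in round $j$ and $t_j\le t\le t_{j+1}$, then $z_i^t$ is regular, it is sparse if $j\ge1$, and $G(z_i^t)R_{(j)}\ge N^{15}$.*

*(c) The event $\mathcal L_H$ holds.*

*Proof.* Part (a) holds w.o.p. It implies that all iterates and trial points from time $t$ onward lie within $NR_t$ of $W^t$.

By Lemmas 4(a) and 5, outside an event of probability $CnTN^{-3}$, the regularity and sparsity claims in (b) hold in every round $j$ for which $\mathcal L_j$ holds.

Regularity implies the last claim in (b). Suppose that $G(z_i^t)R_{(j)}<N^{15}$. Then $j\ge1$, because $G(z_i^t)R_0\ge e^{cH}$. Moreover,

$$\|z_i^{t_{j-1}}-z_i^t\|\le N^8R_{(j)}\le N^{23}/G(z_i^t).$$

By (6), $G(z_i^{t_{j-1}})R_{(j-1)}\le CN^{22}$. The sample has then entered by $j-1$, so it is not waiting in round $j$, a contradiction.

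It remains to pass from $\mathcal L_j$ to $\mathcal L_{j+1}$. By regularity, no sample enters at $j=0$. A sample entering at $j\ge1$ has $N^{15}\le G(z_i^*)R_{(j)}\le N^{23}$. If $k\in I_i$, then

$$e^{-\Lambda^{3/2}}G(z_i^*)\le\lambda(v_i^*)\,|a_k|\,\sigma'(z_{ik}^*)/\sqrt D\le G(z_i^*).$$

So $\lambda(v_i^*)\sigma'(z^*_{ik})$ lies in the interval of Lemma 4(b) with $\alpha=e^{-\Lambda^{3/2}}/R_{(j)}$. Consider the event that, for some $j$ and $k$, $\mathcal L_j$ holds and $K$ waiting samples have values in this interval at time $t_j$. By Lemmas 4(b) and 5, its probability is at most

$$HD\binom nK\Big(3\big(C\Lambda^{3/2}/n\big)^K+e^{-N}\Big)\le N\Big(3\big(C\Lambda^{-1/2}\big)^K+N^Ke^{-N}\Big)\le\frac1N.$$

Outside the excluded events, induction on $j$ proves (b) and (c). ∎

We call the event of Lemma 6 the *good event*. On it, waiting samples have $G\le e^{CH}$, so every sample enters at some $j\le CH/\Lambda<H-14$. At its entry,

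$$cN^{15}\le G_iR_{(j)}\le N^{23}.\tag{7}$$

All later iterates and trial points lie in the ball $\|W-W^{t_j}\|\le NR_{(j)}$. In this ball $|u_i(W)|\le N^{24}$, and (6) applies around $z_i^*$. The true output equals $F_{v_i^*}(\tilde u)$, where $\tilde u=\lambda(v_i^*)(v(W\tilde x_i)-v_i^*)$. By (6) and the definition of $I_i$, we have $\|\nabla_W\tilde u-\psi_i\|\le Ne^{-\Lambda^{3/2}}G_i$. With $\varepsilon_*=e^{-\Lambda^{3/2}/2}$, property (ii) then gives, throughout the ball,

$$|f(x_i,\cdot)-f_i|\le\varepsilon_*,\qquad\|\nabla_Wf(x_i,\cdot)-\nabla f_i\|\le\varepsilon_*G_i.\tag{8}$$

The number $\varepsilon_*$ is smaller than any fixed power of $1/N$.

#### 6) Coupling and convergence

**Lemma 7.** *The algorithm and the auxiliary process can be coupled so that they agree at all times with probability at least $1-CN^{-1/2}$.*

*Proof.* Suppose that the two processes agree at time $t$ and that the conditions of the good event have held so far. We show that the laws of their next states are at total variation distance at most $C/N$. Coupling the steps maximally and summing over $t<T$ then proves the lemma.

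The two steps add noise with the same law. The distance is therefore at most the average over $\zeta_t$ of $\min\{1,\|U-\tilde U\|/\tau_t\}$, where $U$ and $\tilde U$ are the two drifts.

Let $i$ be the visited sample, $r=f(x_i,\theta)-y_i$ and $g=\nabla_Wf(x_i,\theta)$. The drift of the algorithm is either $0$ or $\zeta_tP$, where

$$P=-\Pi\big(r\,\pi(g)\big),\qquad\pi(g)=g\min\{\eta_t,\|g\|^{-2}\},$$

and $\Pi$ is the projection on the ball of radius $R_t$. Recall that $|r|\le M$.

*Waiting samples.* In round $j$, property (iv) and Lemma 6(b) give $\|g\|\ge cN^{-3}G(z_i^t)\ge cN^{12}/R_{(j)}$. Hence

$$\|P\|\le M/\|g\|\le N^{-11}R_{(j)}\le\tau_t/N.$$

*Retired samples.* By (7), $R_tG_i\le N^{23-98}$. By (8), $\|g\|\le2MG_i$. Hence

$$\|P\|\le2M^2\eta_tG_i\le2M^2N^{-10}R_t\le\tau_t/N.$$

*Active samples.* By (7), $N^{-84}\le R_tG_i\le N^{23}$. Let $\tilde P$ be defined like $P$, with $f_i$ in place of $f(x_i,\cdot)$. The map $\pi$ is $\eta_t$-Lipschitz and bounded by $\sqrt{\eta_t}$. So (8) gives $\|P-\tilde P\|\le N^C\varepsilon_*R_t$.

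If $\|\tilde P\|\le N^{-4}R_t$, both drifts have norm at most $2\tau_t/N$. Otherwise it suffices to show that the two acceptance tests rarely differ. In this case the trial value $u_i(W^t+\zeta_t\tilde P)$ is uniform on an interval of length $G_i\|\tilde P\|\ge N^{-88}$. By (8), the tests can differ only if $F_{v_i^*}$, at this value, lies within $\omega=N^C\varepsilon_*$ of one of the two numbers $y_i\pm|r|$.

To bound the measure of this set, cut $[-Y,Y]$ into intervals of length about $\omega^{1/3}/M$, and no longer than that. Suppose that an interval contains a point where $|F_{v_i^*}'|>2\omega^{1/3}$. Then $|F_{v_i^*}'|\ge\omega^{1/3}$ on all of it by (ii), so it contributes at most $4\omega^{2/3}$. By (iv), the other intervals have total length at most $2N^{28}\omega^{1/6}$. The set thus has measure at most $N^C\omega^{1/6}$, and the tests differ with probability at most $1/N$. ∎

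**Lemma 8.** *With probability at least $1-CN^{-1/2}$, the auxiliary process satisfies $|f_i(W^T)-y_i|\le3\epsilon/4$ for all $i$.*

*Proof.* We work on the good event, and stop each probabilistic estimate when one of its conditions first fails. Fix $i$ and let $r(u)=F_{v_i^*}(u)-y_i$. The *critical stage* of sample $i$ is the stage in which $2M\le R_tG_i<4M$. By (7), the sample is active during this stage.

*Disturbances.* Consider all steps from the start of the critical stage to the end of training. A drift caused by another sample $i'$ changes $u_i$ only if $I_{i'}\cap I_i\ne\emptyset$. By sparsity and $\mathcal L_H$, at most $13K\Lambda^3$ such samples are active in any stage. By (4), each of their drifts changes $u_i$ by at most $CR_tG_i\Lambda/\sqrt{\bar m}$. The values of $R_tG_i$ in the successive stages sum to at most $8M$. The noise changes $u_i$ by at most $4M/N^2$ per step. As $|r'|\le M$, all these changes together move $r(u_i)$ by a total of at most

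$$\frac{C\Lambda^6EM^2}{\sqrt{\bar m}}+\frac{4M^2T}{N^2}\le\frac\epsilon4.\tag{9}$$

The drifts of sample $i$ itself never increase $|r|$. It therefore suffices to show that $|r|\le\epsilon/2$ at some time in the critical stage.

*Flat points are avoided.* By (iv), the set $\{|u|\le Y:|r'(u)|<N^{-64}\}$ has measure at most $N^{-4}$. At each visit in the critical stage, $u_i$ has just received independent Gaussian noise of standard deviation $\tau_{t-1}G_i\ge N^{-3}$. So $u_i$ lies in this set with probability at most $1/N$. Outside an event of probability $T/N$, this happens at no visit of any sample in its critical stage.

*Progress.* Consider a visit with $|r|>\epsilon/2$ and $|r'|\ge N^{-64}$. The proposed drift moves $u_i$ in the descent direction of $|r|$ by $\zeta_ts_*$, where

$$s_*=\min\{\eta_tG_i^2|rr'|,\ R_tG_i,\ |r/r'|\}=\min\{R_tG_i,\ |r/r'|\}\le4M.$$

Suppose first that $s_*\ge M$. By (iii), the segment of possible trial values contains a zero of $r$. With probability at least $\epsilon/(16M^2)$, the trial value lies within $\epsilon/(4M)$ of this zero. Then $|r|$ falls by at least $\epsilon/4$.

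Suppose next that $s_*<M$. Then $s_*=|r/r'|\ge\epsilon/(2M)$ and $|r'|\ge\epsilon/(2M)$. With probability at least $\epsilon/(4M^3)$, the step length $s$ lies in $[\epsilon/(4M^2),\epsilon/(2M^2)]$. Then $|r|$ falls by at least

$$s|r'|-Ms^2/2\ge\epsilon^2/(16M^3).$$

In both cases, given the past, the visit lowers $|r|$ by at least $\epsilon^2/(16M^3)$ with probability at least $\epsilon/(16M^3)$. The stage contains $E\ge M^8/\epsilon^3$ visits. By comparison with a binomial variable, w.o.p. either $|r|$ reaches $\epsilon/2$ or at least $M^5/(32\epsilon^2)$ visits give such a decrease. In the second case the decreases sum to at least $M^2/512>M+1$. This contradicts $|r|\le M$ and (9). A union bound over $i$ completes the proof. ∎

We can now finish the proof of Theorem 1. By (4), Lemmas 6–8 and (8), with probability at least $1-CN^{-1/2}$ the algorithm satisfies

$$|f(x_i,\theta^T)-y_i|\le3\epsilon/4+\varepsilon_*\le\epsilon\qquad\text{for all }i.$$

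On the same event, $\|W^T-W^0\|\le NR_0\le N^5$. W.o.p. $\|\theta^0\|\le C\sqrt d$, and then $\|\theta^T\|\le N^6\sqrt d$. The total failure probability is at most $CN^{-1/2}\le\delta$. ∎

### B. Proof of Theorem 2

Every architecture (1) has at least $\max\{m_x,H\}$ weights. It remains to prove the third bound.

Suppose that $\|\theta\|\le B$. Since $\|x^{(l)}\|\le1$ and $|\sigma'|\le1$, the gradient of $f(x,\theta)$ with respect to each weight matrix has norm at most $B^H$. Hence $f(x,\cdot)$ is Lipschitz on this ball with constant $\sqrt{H+1}\,B^H\le B^{2H}$.

Fix $n$ inputs satisfying Assumption 1. If trainability holds, each labeling in $\{-1,1\}^n$ is fitted within $1/2$ by some point of the ball. Points that fit different labelings are at least $B^{-2H}$ apart. Comparing volumes gives

$$2^n\le(1+2B^{2H+1})^d\le B^{5Hd},$$

so $d\ge n/(5H\log_2B)$. ∎

## V. A Limit on Generalization Bounds

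The previous sections concerned the training data. We make no claim that the trained networks generalize. Theorem 1 does, however, restrict which generalization bounds can be true.

The Lipschitz estimate above and a standard covering argument give a uniform margin bound of order $\tilde O(\sqrt{dH/n})$ for polynomially bounded weights. One might hope that the factor $H$ comes only from hand-made weights, and that it disappears for networks reached by gradient training from a random start. The following proposition rules this out for the algorithm (2)–(3).

**Proposition 1.** *Let $x$ be uniform on the unit circle and let $y$ be an independent uniform sign. Take $\epsilon=1/2$, $\gamma=\delta/n^2$ and $\Lambda^3\le H\le\sqrt n$. Train the network of Theorem 1 on $n$ independent samples. Then $dH\le n\Lambda^C$, and with probability at least $1-2\delta$,*

$$y_if(x_i,\theta^T)\ge\tfrac12\ \text{ for all }i,\qquad\mathbb P_{(x,y)}\big(yf(x,\theta^T)\le0\big)\ge\tfrac12.$$

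At depth about $\sqrt n$, the algorithm can thus overfit completely even though the number of samples is nearly the square of the number of parameters.

## VI. Conclusions

We have shown that $\tilde\Theta(m_x+H+n/H)$ parameters are necessary and sufficient to train a deep tanh network, from Gaussian initialization and with polynomially bounded weights, to fit $n$ arbitrary labels at a fixed accuracy. Trainability and expressivity therefore have the same threshold up to logarithmic factors, down to $\tilde\Theta(\sqrt n)$ parameters. The dependence on the depth in the lower bound of Kawaguchi and Huang is attained by a gradient method.

The proof uses the adaptive step size in an essential way, and it is open whether gradient descent with a constant step size can go below $n$ parameters. It is also open whether the result extends to ReLU networks or to training all layers, and whether the dependence on $1/\epsilon$ can be made logarithmic.

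## Appendix

### A. Proof of Proposition 1

For independent uniform points $x,x'$ on the circle, $\mathbb P(\min_\pm\|x\pm x'\|<\gamma)\le\gamma$. By a union bound, the sample satisfies Assumption 1 with probability at least $1-\delta$. Theorem 1 then gives the size bound and the training margins. For a new sample, $y$ is a uniform sign independent of $(x,\theta^T)$, which gives the last inequality. ∎
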